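\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{open}[theorem]{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pay}{\operatorname{pay}}
\newcommand{\Mye}{\operatorname{Mye}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No Small Menu Escapes Cannibalization:\\ Lower Bounds for Correlation-Robust Selling\\ to a Unit-Demand Buyer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $n$ items to a unit-demand buyer. She knows the marginal distribution of each item's value, and judges a mechanism by its revenue under the worst correlation. Babaioff et al.\ (2020) showed that good item prices are hard to compute in this model. We show that good \emph{small menus of lotteries} may not exist at all. For every $\varepsilon\in(0,1)$ and every sufficiently large power of two $n$, we construct finitely supported marginals, described by $\mathrm{poly}(n)$ bits, on which no menu with at most $2^{n^{\varepsilon^2/1000}}$ entries beats the best single price by more than a factor of $1+o(1)$, while a larger menu beats it by a factor of $n^{1-\varepsilon}$. The bound is unconditional, and it is nearly tight because a single price is always an $n$-approximation. For marginals with a monotone hazard rate, we show that the worst-case approximation ratio of single and uniform prices is exactly $3$, answering a question of Babaioff et al.
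\end{abstract}

\section{Introduction}

Optimal mechanisms for selling several items tend to be complicated, and much of algorithmic mechanism design asks how much revenue is lost by using simple ones. Carroll~\cite{Carroll} found a setting in which nothing is lost. Suppose that the seller knows the distribution of each item's value but not the correlations, and maximizes her worst-case expected revenue. If the buyer is additive, it is optimal to sell each item separately at its monopoly price.

Babaioff, Feldman, Gonczarowski, Lucier and Talgam-Cohen~\cite{BFGLT}, following a question of Gravin and Lu~\cite{GL}, studied the same problem for a \emph{unit-demand} buyer. Here a cheap offer can \emph{cannibalize} the sales of an expensive one, and the adversary chooses the correlation to make this happen as often as possible. They proved that approximating the best item prices within $n^{1/2-\varepsilon}$ is NP-hard. On the positive side, a single price is a $3.443$-approximation when the marginals have a monotone hazard rate (MHR), and it is the best pricing when the marginals are identical.

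These results leave a natural way out. The seller need not restrict herself to item prices: she can offer a menu of lotteries, and perhaps a short menu always captures a good part of the optimal guarantee, even if that menu is hard to find. Our main result rules this out. In the worst case, even a very long menu is no better than a single price.

\begin{theorem}[See Theorem~\ref{thm:main}]\label{thm:intro-main}
For every $\varepsilon\in(0,1)$ and every sufficiently large power of two $n$, there are $n$ finitely supported marginals, described by $\mathrm{poly}(n)$ bits, for which the following hold. A single price guarantees revenue $1-o(1)$. Every menu with at most $2^{n^{\varepsilon^2/1000}}$ entries guarantees at most $1+o(1)$. Some menu guarantees at least $n^{1-\varepsilon}$.
\end{theorem}

Carroll's theorem implies that a single price is always an $n$-approximation (Observation~\ref{obs:n}). So for every bound $M=M(n)\ge2$ with $\log M=n^{o(1)}$, the worst-case approximation ratio of menus of size $M$ is $n^{1-o(1)}$. This covers item pricings and all menus of polynomial or quasi-polynomial size, and it needs no complexity assumption. The benchmark here is the optimal mechanism, whereas the hardness result of~\cite{BFGLT} holds even against the best item pricing.

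The marginals in Theorem~\ref{thm:intro-main} are almost identical. Each is obtained from one discretized equal-revenue distribution, over an exponentially wide range of values, by changing each probability by a factor of at most $1\pm n^{-\varepsilon/3}$. The optimality of a single price for identical marginals is thus stable under this perturbation for small menus, and highly unstable for general mechanisms.

Where does the size of the menu enter? To earn from a type with high values, the seller must offer it something better than \emph{every} cheaper entry, and the adversary decides which cheaper entry is the relevant competitor. A large menu can contain a slightly improved version of each cheaper entry. A small menu must use one improvement to beat many competitors, and this wastes allocation probability, of which a unit-demand buyer has only one unit. The following statement about convex functions makes this precise.

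\begin{theorem}[See Theorem~\ref{thm:ladder} and Corollary~\ref{cor:K}]
Fix $\varepsilon\in(0,1)$. Let $m\le n^2$, and let each of $f_0,\dots,f_m:[-1,1]^n\to\R$ be a maximum of at most $2^{n^{\varepsilon^2/1000}}$ affine functions. If $f_t(x)-f_{t-1}(x)\ge\max\{0,\ip{\lambda_t}{x}\}$ for all $t$ and $x$, then
\[
\sum_t\|\lambda_t\|_1\le O_\varepsilon(n^{\varepsilon/4})\cdot\bigl(\max_x f_m(x)-f_0(0)\bigr).
\]
\end{theorem}

Without a bound on the number of pieces, the factor can be as large as $\sqrt n$.

We also determine how far the positive result of~\cite{BFGLT} can be improved. They ask whether another single or uniform price does significantly better than $3.443$ for MHR marginals.

\begin{theorem}[See Theorem~\ref{thm:mhr}]
For continuous MHR marginals, the best single price guarantees at least a third of what any menu guarantees. The constant $3$ cannot be improved by any single or uniform price, even when the benchmark is the best item pricing.
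\end{theorem}

Our hard marginals are close to the equal-revenue distribution but are not regular, and we do not resolve the question of~\cite{BFGLT} on efficient pricing for regular marginals. Our lower bound also concerns the number of entries, so it does not exclude large menus with short implicit descriptions. Finally, the exponent $\varepsilon^2/1000$ is unlikely to be the truth.

\begin{open}
For $2\le M\le 2^n$, is the worst-case approximation ratio of menus of size $M$ equal to $n/\log M$, up to factors polylogarithmic in $n$?
\end{open}

\subsection{Comparison with Bayesian Menu-Size Bounds}

Menu size was introduced as a complexity measure by Hart and Nisan~\cite{HN}. In the Bayesian unit-demand model, the two standard kinds of short input both admit good small menus. If the values are independent, item prices give a constant approximation~\cite{CMS}; see~\cite{KMSSW} for approximation schemes. If the prior is an explicit list of types, some optimal menu has one entry per type.

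For arbitrary correlated priors, lotteries can beat item prices, and indeed all menus of any fixed size, by unbounded factors~\cite{BCKW,HN}. The closest earlier result is by Dughmi, Han and Nisan~\cite{DHN}. For values in $[1,H]$ with $H<2^{n/400}$, they show that complexity exponential in $n$ can be needed to beat an $O(1/\log H)$ fraction of the optimal revenue. Their bound holds for every description language, so their hard priors cannot themselves have short descriptions. For an additive buyer with independent values, exponentially many entries can be needed to come within a $1-O(1/n)$ fraction of the optimum~\cite{BGN}.

In Theorem~\ref{thm:intro-main} the input is a polynomially long list, and the loss is nearly linear. The Bayesian bounds do not transfer, since only the marginals of a hard prior would be binding: a large menu must earn its revenue under \emph{every} correlation.

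\subsection{Other Related Work}

For a single item with partial distributional information, small robust menus are known to perform well~\cite{Wang,EKL}. We know of no earlier superpolynomial menu-size lower bound for a unit-demand buyer with known marginals.

Several of our ingredients are borrowed. Certifying a revenue guarantee by a separable lower bound on payments is the duality of~\cite{Carroll,GL}. Collecting a little revenue at each of many scales of an equal-revenue distribution goes back to~\cite{BCKW,HN}, and is used in~\cite{BFGLT}. Splitting and pooling posterior means is standard in information design~\cite{KG}. Keeping a walk dominated by a Gaussian is reminiscent of the self-balancing walk~\cite{ALS}. The information revealed by the buyer's choice is used to count menu entries, for independent values, in~\cite{Linear}.

\section{Preliminaries}

\subsection{Model}

\paragraph{Problem instance.}
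An instance consists of marginal distributions $F_1,\dots,F_n$ on $\R_{\ge0}$. A joint distribution $F$ of the valuation $v=(v_1,\dots,v_n)$ is \emph{compatible} if it has these marginals. The \emph{comonotonic} distribution is the compatible distribution in which all values are at the same quantile. We write $\Mye(F_i)=\sup_p p\cdot\Pr[v_i\ge p]$.

\paragraph{Menus.}
A \emph{lottery} is a vector $q\in\R^n_{\ge0}$ with $\sum_iq_i\le1$. A \emph{menu} $\M$ is a finite set of entries $(q,p)$, where $q$ is a lottery and $p\ge0$ is a price. It always contains the null entry $(0,0)$. The buyer selects an entry maximizing $\ip qv-p$ and pays its price, denoted $\pay(v)$. All our results hold for any tie-breaking rule.

\paragraph{Notation.}
We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, coordinatewise for vectors. The all-ones vector is $\one$, and $\log$ is to base $2$.

\subsection{The Max-Min Menu Problem}

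\paragraph{Objective.}
The \emph{guarantee} of a menu is $R(\M)=\inf_F\E_{v\sim F}[\pay(v)]$, where $F$ ranges over compatible distributions. The seller wants to maximize it.

\paragraph{Simple solution classes.}
An \emph{item pricing} offers only deterministic items, so it has at most $n+1$ entries. It is \emph{uniform} if all prices are equal, and it is a \emph{single price} if only one item is offered. The best single price guarantees $\max_i\Mye(F_i)$.

\begin{observation}\label{obs:n}
For finitely supported marginals, $R(\M)\le n\cdot\max_i\Mye(F_i)$ for every menu $\M$.
\end{observation}

\begin{proof}
Carroll~\cite{Carroll} proves that for an additive buyer with finitely supported marginals, no mechanism guarantees more than $\sum_i\Mye(F_i)$. An additive buyer derives the same utility from each entry of $\M$ as a unit-demand buyer does.
\end{proof}

\section{Convex Functions with Few Pieces}\label{sec:ladder}

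This section contains the main technical step. It makes no reference to mechanisms.

\begin{definition}
An \emph{$M$-ladder} with $m$ steps consists of functions $f_0,\dots,f_m:[-1,1]^n\to\R$, each a maximum of at most $M$ affine functions, and vectors $\lambda_1,\dots,\lambda_m\in\R^n$, such that
\[
f_t(x)-f_{t-1}(x)\ge\ip{\lambda_t}{x}^+\qquad\text{for all $t\in[m]$ and $x\in[-1,1]^n$.}
\]
Its \emph{height} is $H=\max_xf_m(x)-f_0(0)$.
\end{definition}

For example, let the $\lambda_t$ be the rows of an $n\times n$ Hadamard matrix and let $f_t=\sum_{t'\le t}\ip{\lambda_{t'}}{\cdot}^+$. Then $\sum_t\|\lambda_t\|_1=n^2$, while $H\le n^{3/2}$ by Cauchy--Schwarz. These functions have exponentially many pieces, and the next theorem shows that such a gap requires very many pieces.

\begin{theorem}\label{thm:ladder}
Let $h\ge1$ and $\Lambda\ge2$ be integers with $\Lambda^h\ge\max\{m,n\}$, and let $D=\lceil\log(4M)\rceil$. Every $M$-ladder with $m$ steps and height $H$ satisfies
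\[
\sum_{t=1}^m\|\lambda_t\|_1\le KH,\qquad\text{where }K=\Lambda^{3/2}\bigl(4(h+1)D\bigr)^{4(h+1)}.
\]
\end{theorem}

\begin{corollary}\label{cor:K}
If $\varepsilon\in(0,1)$, $n\ge2$, $m\le n^2$ and $M\le2^{n^{\varepsilon^2/1000}}$, then one can take $K=O_\varepsilon(n^{\varepsilon/4})$.
\end{corollary}

\begin{proof}
Take $h=\lceil18/\varepsilon\rceil$ and $\Lambda=\lceil n^{2/h}\rceil$. Then $\Lambda^{3/2}=O(n^{\varepsilon/6})$. Since $h+1\le20/\varepsilon$ and $D\le4n^{\varepsilon^2/1000}$, the second factor of $K$ is $O_\varepsilon(n^{\varepsilon/12})$.
\end{proof}

\paragraph{Section overview.}
We move a random point $X$ of mean zero through the cube and track $\E f_t(X)$. Two operations never decrease this quantity. We may \emph{split} $X$ into $X\pm z$, by convexity. We may also \emph{pool} all points at which the same piece of $f_t$ is maximal into their mean, which leaves at most $M$ points. Splitting along $\lambda_t$ collects the increment $\ip{\lambda_t}{X}^+$. The difficulty is to do this many times without leaving the cube.

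To this end we keep $X$ equal to the posterior mean of one fixed Gaussian vector. A signal with only $M$ outcomes leaves most coordinates of the posterior mean far from the boundary, however long the walk has run, and we move only those coordinates. The signal may block movement along a given $\lambda_t$, but it cannot block $D$ nearly orthogonal directions (Section~\ref{sec:walk}). If a stretch of the ladder has no such directions, we merge it into a single step and recurse (Sections~\ref{sec:sep} and~\ref{sec:ladder-proof}).

\subsection{Separated Families}\label{sec:sep}

Let $Q=8D$. Write $\|\lambda\|_{[b]}$ for the sum of the $b$ largest absolute values of coordinates of $\lambda$ (all of them if $b\ge n$). We use the norm
\[
\|\lambda\|_*=\max_{0\le j\le h}Q^{-j}\|\lambda\|_{[\Lambda^j]},\qquad\text{which satisfies}\qquad Q^{-h}\|\lambda\|_1\le\|\lambda\|_*\le\|\lambda\|_1 .
\]
The \emph{weight} of step $t$ is $\|\lambda_t\|_*$. Its \emph{level} is the least $j$ attaining the maximum for $\lambda_t$. For a step of level $j$, let $y_t$ equal $Q^{-j}\operatorname{sign}(\lambda_t)$ on the $\Lambda^j$ coordinates of largest absolute value (breaking ties arbitrarily), and zero elsewhere. Then $\ip{y_t}{\lambda_t}=\|\lambda_t\|_*$ and $\|y_t\|_2^2\le\Lambda^j$. Moreover, for every $\lambda\in\R^n$ and every set $C\subseteq[n]$ with $|C|\le\Lambda^{j-1}$,
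\begin{equation}\label{eq:norming}
|\ip{y_t}{\lambda}|\le\|\lambda\|_*\qquad\text{and}\qquad\sum_{i\in C}|y_t(i)\lambda(i)|\le\frac{\|\lambda\|_*}{Q}.
\end{equation}
Both follow from the definition of the norm. (For $j=0$ the set $C$ is empty.)

\begin{definition}
A \emph{separated family of level $j$} is a set $T$ of $D$ steps, all of level $j$ and positive weight, such that $|\ip{y_{t'}}{\lambda_t}|\le\|\lambda_t\|_*/Q$ for all distinct $t,t'\in T$.
\end{definition}

\begin{lemma}\label{lem:dichotomy}
Let $I$ be a set of $\Lambda$ steps with total weight $W$, and let $\Gamma=32(h+1)D^3$. At least one of the following holds.
\begin{enumerate}
\item[(a)] $I$ contains a separated family in which every step has weight at least $W/(2\Lambda)$.
\item[(b)] Some $T\subseteq I$ has $\|\sum_{t\in T}\lambda_t\|_*\ge W/\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $W>0$. Discard the steps of weight below $W/(2\Lambda)$, and among the rest keep only the level of largest total weight. The remaining set $I'$ has weight $W'\ge W/(2(h+1))$. For $t'\in I'$ let
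\[
N(t')=\bigl\{t\in I':|\ip{y_{t'}}{\lambda_t}|>\|\lambda_t\|_*/Q\bigr\},
\]
and note that $t'\in N(t')$.

Suppose that every $N(t')$ has weight less than $W'/D^2$. Draw $D$ steps from $I'$ independently, with probabilities proportional to weight. By a union bound, with positive probability no draw lies in the set $N(\cdot)$ of another draw. The draws are then distinct and separated, which gives (a).

Otherwise some $N(t')$ has weight at least $W'/D^2$. At least half of this weight lies in a subset $T$ on which $\ip{y_{t'}}{\lambda_t}$ has a constant sign. By~\eqref{eq:norming}, $\|\sum_{t\in T}\lambda_t\|_*\ge W'/(2D^2Q)\ge W/\Gamma$.
\end{proof}

\subsection{The Walk}\label{sec:walk}

Fix a level $j$. Let $g$ be a Gaussian vector with law $N(0,\sigma^2I_n)$, and set
\[
\sigma^2=\frac{\Lambda^{j-1}}{8D},\qquad\kappa=\frac1{64D\sqrt\Lambda}.
\]
A \emph{signal} is a random variable $S$ that is jointly distributed with $g$, takes at most $M$ values, and satisfies $\E[g\mid S]\in[-1,1]^n$ almost surely. An outcome $s$ is \emph{typical} if $\Pr[S=s]\ge1/(2M)$. Typical outcomes have total probability at least $1/2$.

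\begin{lemma}\label{lem:move}
Let $s$ be a typical outcome of a signal $S$, let $x=\E[g\mid s]$, and let $T$ be a separated family of level $j$. There are $t\in T$ and a measurable $\chi:\R^n\to[-1,1]$ with $\E[\chi(g)\mid s]=0$ such that the vector $z=\E[\chi(g)g\mid s]$ satisfies
\[
x\pm z\in[-1,1]^n\qquad\text{and}\qquad\ip{\lambda_t}{z}\ge\kappa\|\lambda_t\|_* .
\]
\end{lemma}

\begin{proof}
\emph{Few coordinates are near the boundary.}
By Jensen's inequality and typicality,
\[
e^{\|x\|_2^2/\sigma^2}\le\E\bigl[e^{\ip xg/\sigma^2}\,\big|\,s\bigr]\le2M\,e^{\|x\|_2^2/(2\sigma^2)}.
\]
Hence $\|x\|_2^2\le2\sigma^2\ln(2M)\le2\sigma^2D$. The set $C=\{i:|x_i|>1/2\}$ therefore has size at most $8\sigma^2D=\Lambda^{j-1}$.

\emph{Duality.}
Let $Z$ be the set of vectors $\E[\chi(g)g\mid s]$ with $|\chi|\le1$ and $\E[\chi(g)\mid s]=0$. It is convex, and it is compact, being the image of a weak-$*$ compact set under a weak-$*$ continuous linear map. Let $B$ be the set of $z$ that vanish on $C$ and have $\|z\|_\infty\le1/2$. Every $z\in B$ has $x\pm z\in[-1,1]^n$. So if the lemma fails, then $\max_{z\in Z\cap B}\ip{\lambda_t}z<\kappa\|\lambda_t\|_*$ for every $t\in T$.

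By the minimax theorem,
\[
\max_{z\in Z\cap B}\ip{\lambda_t}{z}=\inf_{r\in\R^n}\Bigl(\max_{z\in Z}\ip{\lambda_t-r}{z}+\frac12\sum_{i\notin C}|r(i)|\Bigr).
\]
For any $u\in\R^n$ we have $\max_{z\in Z}\ip uz\ge\E[\,|\ip ug-c|\mid s]$, where $c$ is a conditional median of $\ip ug$. Indeed, the conditional law of $g$ has a density, so $\chi=\operatorname{sign}(\ip ug-c)$ has conditional mean zero. Thus for each $t\in T$ there are $r_t\in\R^n$ and $c_t\in\R$ such that, with $u_t=(\lambda_t-r_t)/\|\lambda_t\|_*$,
\begin{equation}\label{eq:thin}
\E\bigl[\,|\ip{u_t}g-c_t|\;\big|\;s\bigr]<\kappa\qquad\text{and}\qquad\sum_{i\notin C}|r_t(i)|<2\kappa\|\lambda_t\|_* .
\end{equation}

\emph{The vectors $u_t$ span a large volume.}
Let $\bar y_t$ be $y_t$ with its coordinates in $C$ set to zero. By separation, \eqref{eq:norming} and~\eqref{eq:thin}, each entry of the $D\times D$ matrix $(\ip{u_t}{\bar y_{t'}})_{t,t'\in T}$ differs from the corresponding entry of the identity by at most
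\[
\frac1Q+\frac1Q+2\kappa\le\frac1{2D}.
\]
All its eigenvalues are therefore within $1/2$ of $1$, and its determinant has absolute value at least $2^{-D}$. Let $U$ and $\bar Y$ be the matrices with rows $u_t$ and $\bar y_t$. The Cauchy--Binet formula with Cauchy--Schwarz, followed by Hadamard's inequality, gives
\[
4^{-D}\le\det(U\bar Y^{\top})^2\le\det(UU^{\top})\det(\bar Y\bar Y^{\top})\le\det(UU^{\top})\,\Lambda^{jD}.
\]
Consequently the density of the Gaussian vector $Ug\in\R^D$ is everywhere at most
\[
(2\pi\sigma^2)^{-D/2}(4\Lambda^j)^{D/2}\le(8\Lambda D)^{D/2}.
\]

\emph{Contradiction.}
Let $\mathcal E$ be the event that $\sum_{t\in T}|\ip{u_t}g-c_t|\le2\kappa D$. It confines $Ug$ to an $\ell_1$-ball of volume $(4\kappa D)^D/D!\le(4e\kappa)^D$. Hence
\[
\Pr[\mathcal E]\le\bigl(4e\kappa\sqrt{8\Lambda D}\bigr)^D<2^{-D}\le\frac1{4M}.
\]
But \eqref{eq:thin} and Markov's inequality give $\Pr[\mathcal E\mid s]\ge1/2$, so $\Pr[\mathcal E]\ge1/(4M)$.
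\end{proof}

\begin{lemma}\label{lem:progress}
Suppose that the steps $t_0+1,\dots,t_1$ contain a separated family $T$ of level $j$ whose weights are all at least $\omega$. For every signal $S$ there is a signal $S'$ such that
\[
\E f_{t_1}\bigl(\E[g\mid S']\bigr)\ge\E f_{t_0}\bigl(\E[g\mid S]\bigr)+\kappa\omega/4 .
\]
\end{lemma}

\begin{proof}
Let $X=\E[g\mid S]$. For typical $s$, take $t(s)$, $\chi_s$ and $z_s$ from Lemma~\ref{lem:move}. For other $s$, let $\chi_s=0$ and $z_s=0$.

\emph{Splitting.}
Given $g$ and $S=s$, draw $\tau\in\{\pm1\}$ with mean $\chi_s(g)$. Conditionally on $S$ alone, $\tau$ is uniform, and
\[
\tilde X:=\E[g\mid S,\tau]=X+\tau z_S\in[-1,1]^n .
\]
By convexity, $\E f_{t_0}(\tilde X)\ge\E f_{t_0}(X)$. Since $\E\tilde X=0$,
\[
\E\bigl[f_{t_1}(\tilde X)-f_{t_0}(\tilde X)\bigr]\ge\sum_{t\in T}\E\ip{\lambda_t}{\tilde X}^+=\frac12\,\E\sum_{t\in T}|\ip{\lambda_t}{\tilde X}|.
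\]
Given a typical $s$, the term $t=t(s)$ of the last sum has conditional expectation at least $\ip{\lambda_t}{z_s}\ge\kappa\omega$. So the right-hand side is at least $\kappa\omega/4$.

\emph{Pooling.}
Let $\ell_1,\ell_2,\dots$ be the affine pieces of $f_{t_1}$, and let $S'$ be the least index of a piece that is maximal at $\tilde X$. Then $S'$ is a function of $(S,\tau)$ with at most $M$ values. Also $X':=\E[g\mid S']=\E[\tilde X\mid S']$ lies in the cube, so $S'$ is a signal. Finally,
\[
\E f_{t_1}(X')\ge\E\,\ell_{S'}(X')=\E\,\ell_{S'}(\tilde X)=\E f_{t_1}(\tilde X).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ladder}}\label{sec:ladder-proof}

Let $A=512(h+1)D\Lambda^{3/2}$, $B_0=2$ and $B_r=A+\Gamma B_{r-1}$. We show by induction on $r$ that every $M$-ladder with $\Lambda^r$ steps and height $H$ has total weight at most $B_rH$.

For $r=0$, take $x=\operatorname{sign}(\lambda_1)$. Then $f_1(x)+f_1(-x)\ge2f_0(0)+\|\lambda_1\|_1$, so $\|\lambda_1\|_*\le2H$.

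For $r\ge1$, divide the steps into \emph{epochs} of $\Lambda$ consecutive steps, and assign each epoch a type, (a) or (b), by Lemma~\ref{lem:dichotomy}.

Consider the epochs of type (a) whose separated family has level $j$. Start from a constant signal, whose posterior mean is $0$, and apply Lemma~\ref{lem:progress} to these epochs in order. Between them keep the signal unchanged; this loses nothing, because $f_t$ is nondecreasing in $t$. An epoch of weight $W$ raises $\E f_t(\E[g\mid S])$ by at least $\kappa W/(8\Lambda)$, and the total rise is at most $H$. Summing over the $h+1$ levels, the epochs of type (a) have total weight at most $8(h+1)\Lambda H/\kappa=AH$.

For type (b), consider the functions $f_0,f_\Lambda,f_{2\Lambda},\dots$. Give each epoch of type (b) the vector $\sum_{t\in T}\lambda_t$ from Lemma~\ref{lem:dichotomy}, and give the other epochs the zero vector. Since $\sum_{t\in T}\ip{\lambda_t}x^+\ge\ip{\sum_{t\in T}\lambda_t}x^+$, this is an $M$-ladder with $\Lambda^{r-1}$ steps and the same height. So the epochs of type (b) have total weight at most $\Gamma B_{r-1}H$. This completes the induction.

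Now pad the given ladder to $\Lambda^h$ steps by repeating $f_m$ with zero vectors. As $B_h\le A\Gamma^h$,
\[
\sum_t\|\lambda_t\|_1\le Q^hA\Gamma^hH=512(h+1)D\Lambda^{3/2}\bigl(256(h+1)D^4\bigr)^hH\le KH.\qquad\qed
\]

\section{The Menu-Size Lower Bound}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ and every sufficiently large power of two $n$, there is an instance with $n$ finitely supported marginals, described by $\mathrm{poly}(n)$ bits, such that:
\begin{enumerate}
\item some single price guarantees $1-o(1)$;
\item every menu with at most $2^{n^{\varepsilon^2/1000}}$ entries guarantees at most $1+O_\varepsilon(n^{-\varepsilon/12})$;
\item some menu with $2^{O(n\log n)}$ entries guarantees at least $n^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

\subsection{Construction and Proof Outline}

Let $n\ge128$ be a power of two, and let $\delta\in(0,1/2]$ be a parameter. Set
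\[
\eta=n^{-3},\qquad\rho=\frac1{1-\eta},\qquad L=n^6,\qquad N=(n+1)L,\qquad z_j=2n\rho^j\quad(j\in\mathbb Z).
\]
Divide the indices $0,\dots,N-1$ into \emph{windows} $0,\dots,n$, where window $t$ is $\{tL,\dots,(t+1)L-1\}$. Let $\xi_1,\dots,\xi_{n-1}\in\{\pm1\}^n$ be orthogonal to each other and to $\one$, as given by a Hadamard matrix, and let $\xi_0=\xi_n=0$. Let $\beta(j)=\frac2L\operatorname{dist}(j,L\mathbb Z)$. This is a triangular bump on each window, with height $1$ and average $1/2$. For $j$ in window $t$, define
\begin{equation}\label{eq:marginals}
w_i(j)=1+\delta\beta(j)\xi_t(i),\qquad\Pr[v_i=z_j]=\frac{\eta\,w_i(j)}{z_j}.
\end{equation}
With the remaining probability, $v_i=0$. Since $\sum_{j\ge0}\eta/z_j=1/(2n)$, we have $\Pr[v_i>0]\le1/n$.

For $\delta=0$, every item has the same discretized equal-revenue distribution. For $\delta>0$, window $t$ slightly favors the items with $\xi_t(i)=1$. A large menu can earn about $\delta^2$ from each window, up to logarithmic factors, by offering for each cheaper lottery a copy that is tilted toward $\xi_t$ (Lemma~\ref{lem:large}). Conversely, any menu that profits from the perturbation yields a ladder, whose functions are the buyer's normalized utilities at increasing scales. Theorem~\ref{thm:ladder} then limits the profit of small menus (Lemma~\ref{lem:small}). The bump $\beta$ makes the marginals vary slowly, so that the seller cannot exploit the boundaries between windows.

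\subsection{Proof}

\begin{lemma}\label{lem:small}
Let $K\ge1$ be such that $\sum_t\|\lambda_t\|_1\le KH$ for every $M$-ladder with at most $n^2$ steps. If $K\delta\le1/4$, then every menu $\M$ with at most $M$ entries has $R(\M)\le1+16K\delta$ on the instance~\eqref{eq:marginals}.
\end{lemma}

\begin{proof}
\emph{A separable certificate.}
The adversary's problem is a finite linear program. By duality there are functions $\phi_i$ such that $\sum_i\phi_i(v_i)\le\pay(v)$ on the product of the supports and $\sum_i\E\phi_i(v_i)\ge R(\M)$.

We may assume that $\phi_i(0)=0$ for all $i$. To see this, let $c=-\sum_i\phi_i(0)$, which is nonnegative because $\pay(0)=0$. Replace $\phi_i(z)$ by $\phi_i(z)-\phi_i(0)-c$ for $z>0$, and by $0$ for $z=0$. This does not increase $\sum_i\phi_i(v_i)$ at any $v\ne0$. It changes the expectation by $c(1-\sum_i\Pr[v_i>0])\ge0$.

Put $\psi_i(j)=\eta\phi_i(z_j)/z_j$ for $0\le j<N$, and $\psi_i(j)=0$ otherwise. Then
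\begin{equation}\label{eq:dual}
0\le R(\M)\le\sum_{i,j}\psi_i(j)w_i(j).
\end{equation}

\emph{Normalized utilities.}
For $a\in\R^n_{\ge0}$ and $j\in\mathbb Z$, let
\[
U_j(a)=\max_{(q,p)\in\M}\bigl(\ip qa-p/z_j\bigr).
\]
This is a maximum of at most $M$ affine functions. It is nondecreasing in $j$, it is $1$-Lipschitz in the $\ell_\infty$ norm, and $0\le U_j(a)\le\|a\|_\infty$. Evaluating $U_{j+1}(a)$ at the entry chosen by the type $z_ja$ shows that $U_{j+1}(a)-U_j(a)\ge\eta\pay(z_ja)/z_j$. So if every nonzero $a_i$ equals $\rho^{k_i}$ for an integer $k_i$ with $0\le j+k_i<N$, then
\begin{equation}\label{eq:ray}
U_{j+1}(a)-U_j(a)\ge\sum_{i:a_i\ne0}a_i\psi_i(j+k_i).
\end{equation}
Taking $a$ to be the $i$th unit vector gives $\sum_j\psi_i(j)^+\le1$. Together with~\eqref{eq:dual} and $w_i(j)\in[1/2,3/2]$, this gives $\sum_{i,j}\psi_i(j)^-\le3n$. Hence
\begin{equation}\label{eq:tv}
\sum_{i,j}|\psi_i(j)|\le4n.
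\end{equation}

\emph{Blocks.}
Cut $\mathbb Z$ at the points $c_s=c_0+sn^5$, $s\in\mathbb Z$, and let $G_s=\sum_i\sum_{|j-c_s|\le n^3}|\psi_i(j)|$. Averaging over $c_0\in\{0,\dots,n^5-1\}$ and using~\eqref{eq:tv}, we can choose $c_0$ so that $\sum_sG_s\le12/n$. \emph{Block} $s$ is $\{c_s,\dots,c_{s+1}-1\}$. Define
\[
\lambda_s(i)=\sum_{j=c_s}^{c_{s+1}-1}\psi_i(j),\qquad b_s=\ip{\lambda_s}{\one}.
\]
Inequality~\eqref{eq:ray} with $a=\one$ gives $\sum_sb_s^+\le1$.

Call a block \emph{inner} if it meets one of the windows $1,\dots,n-1$. There are at most $n^2$ inner blocks. On all other blocks, $w_i(j)=1$. On an inner block, $|w_i(c_s)-1|\le\delta$ and $|w_i(j)-w_i(c_s)|\le2\delta n^5/L=2\delta/n$. Call an inner block \emph{profitable} if $b_s+\delta\|\lambda_s\|_1>0$, and let $Y$ be the sum of $\|\lambda_s\|_1$ over the profitable blocks. By~\eqref{eq:dual} and~\eqref{eq:tv},
\begin{equation}\label{eq:RY}
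R(\M)\le\sum_sb_s^++\delta Y+\frac{2\delta}{n}\cdot4n\le1+\delta Y+8\delta.
\end{equation}

\emph{The ladder.}
Fix an inner block $s$ and a point $a\in[1/2,3/2]^n$. Round each $a_i$ down to an integer power $\tilde a_i=\rho^{k_i}$. Then $|k_i|\le n^3$ and $\|a-\tilde a\|_\infty\le2\eta$. Windows $0$ and $n$ provide enough room for~\eqref{eq:ray} to apply to $\tilde a$ at every $j$ in the block. Summing over the block, and noting that the shifts $k_i$ affect only terms within distance $n^3$ of its ends, we obtain
\[
U_{c_{s+1}}(\tilde a)-U_{c_s}(\tilde a)\ge\ip{\lambda_s}{\tilde a}-2(G_s+G_{s+1}).
\]
Undoing the rounding gives
\[
U_{c_{s+1}}(a)-U_{c_s}(a)\ge\ip{\lambda_s}a-e_s,\qquad e_s=2(G_s+G_{s+1})+4\eta+2\eta\|\lambda_s\|_1 .
\]
Summed over the inner blocks, the errors $e_s$ total at most $48/n+4/n+8/n^2\le1/2$.

Let $s_1<\dots<s_m$ be the profitable blocks; if there are none, \eqref{eq:RY} finishes the proof. For $x\in[-1,1]^n$, define $f_0(x)=U_{c_{s_1}}(\one+x/2)$ and
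\[
f_t(x)=U_{c_{s_t+1}}(\one+x/2)+\sum_{t'\le t}\bigl(e_{s_{t'}}+b_{s_{t'}}^-\bigr).
\]
Then $f_t(x)-f_{t-1}(x)$ is at least $0$ and at least $\ip{\lambda_{s_t}}x/2$. So these functions form an $M$-ladder with vectors $\lambda_{s_t}/2$. Profitable blocks have $b_s^-\le\delta\|\lambda_s\|_1$, so the height is at most $3/2+1/2+\delta Y$. Therefore $Y/2\le K(2+\delta Y)$, and $K\delta\le1/4$ gives $Y\le8K$. Substituting into~\eqref{eq:RY} proves the lemma.
\end{proof}

We turn to the large menu. Let $\theta=\delta/4$ and $\mu=\theta/(1+\log n)^3$. For $j$ in a window $t\in\{1,\dots,n-1\}$, let
\[
d_j=\frac{\mu}{nL}\,(\xi_t-\theta\one),
\]
and let $d_j=0$ for all other integers $j$. Note that $\|d_j\|_\infty\le1/(nL)$. Define
\[
P_{-1}=\{0\},\qquad P_j=P_{j-1}\cup\{(q+d_j)^+:q\in P_{j-1}\}\quad(0\le j<N).
\]
The menu $\M^*$ consists of the null entry and all entries $(q,z_j)$ with $0\le j<N$ and $q\in P_j$. The drift $-\theta\one$ keeps these vectors feasible. We prove this in Appendix~\ref{app}.

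\begin{lemma}\label{lem:feasible}
Every $q\in P_{N-1}$ is a lottery, and $|P_{N-1}|\le(L+1)^{n-1}$.
\end{lemma}

\begin{lemma}\label{lem:large}
On the instance~\eqref{eq:marginals},
\[
R(\M^*)\ge\frac{(n-1)\delta^2}{32(1+\log n)^3}-O(1/n).
\]
\end{lemma}

\begin{proof}
Fix $v\ne0$ in the product of the supports. Write $v_i=z_{j_i}$ for its positive coordinates, and let $J=\max_ij_i$. Suppose that the buyer selects a lottery $q\in P_j$ at price $z_j$, where $j=-1$ stands for the null entry and price $0$. Her utility is nonnegative, so $j\le J$. For every $k$ with $j<k<N$, she did not prefer the entry $((q+d_k)^+,z_k)$, and therefore
\begin{equation}\label{eq:ic}
\ip{d_k}v\le z_k-\pay(v).
\end{equation}

Take $k=\max\{j+1,J-n^4\}$, and note that $\rho^{-n^4}\le e^{-n}$. If $k\in\{0,N\}$, then $d_k=0$. Otherwise~\eqref{eq:ic} applies. Its right-hand side is $(\rho-1)z_j\le2\eta\pay(v)$ when $k=j+1$, and is at most $e^{-n}z_J$ when $k=J-n^4$. In all cases,
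\[
\ip{d_k}v\le2\eta\pay(v)+e^{-n}\|v\|_\infty .
\]

We now replace the left-hand side by the separable function $\Phi(v)=\sum_{i:v_i>0}d_{j_i}(i)v_i$. Call an index \emph{borderline} if it is within distance $n^4+1$ of a multiple of $L$. Coordinates with $j_i<J-n^4$ have $v_i\le e^{-n}\|v\|_\infty$. Every other positive coordinate has $|j_i-k|\le n^4+1$, so $d_{j_i}=d_k$ unless $j_i$ is borderline. It follows that
\begin{equation}\label{eq:sep}
\Phi(v)\le2\eta\pay(v)+2e^{-n}\|v\|_1+\frac2{nL}\sum_{i:\,j_i\text{ borderline}}v_i .
\end{equation}
This also holds at $v=0$.

Take expectations under any compatible distribution. The outcome $v_i=z_j$ contributes $\eta w_i(j)\le2\eta$ to $\E v_i$, and there are $O(n^5)$ borderline indices. So the last two terms of~\eqref{eq:sep} have expectation $O(\eta/n)$. By orthogonality,
\[
\E\Phi=\eta\sum_{i,j}d_j(i)w_i(j)=\eta\sum_{t=1}^{n-1}\frac\mu L\sum_{j\in\text{window }t}\bigl(\delta\beta(j)-\theta\bigr)=\frac{\eta(n-1)\mu\delta}4 .
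\]
Hence $\E\pay(v)\ge(n-1)\mu\delta/8-O(1/n)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the instance~\eqref{eq:marginals} with $\delta=1/\lceil n^{\varepsilon/3}\rceil$. Each marginal has $N+1=O(n^7)$ support points, and all values and probabilities are rationals with $\mathrm{poly}(n)$ bits.

Since $w_i=1$ on window $0$, offering any one item at price $z_0$ earns at least $1-\rho^{-L}=1-o(1)$. For the second claim, Corollary~\ref{cor:K} gives $K\delta=O_\varepsilon(n^{-\varepsilon/12})$, so Lemma~\ref{lem:small} applies for large $n$. For the third, $\M^*$ has at most $1+N(L+1)^{n-1}=2^{O(n\log n)}$ entries, and by Lemma~\ref{lem:large} it guarantees $\Omega(n^{1-2\varepsilon/3}/\log^3n)$. This exceeds $n^{1-\varepsilon}$ for large $n$.
\end{proof}

\section{Uniform Pricing for MHR Marginals}

In this section the marginals have densities, and $G_i(x)=\Pr[v_i>x]$. A marginal is \emph{MHR} if its hazard rate is nondecreasing, that is, if $-\ln G_i$ is convex. Our upper bound uses the same benchmark as~\cite{BFGLT}, the comonotonic welfare, and the same kind of exponential tail bound. The improvement comes from selecting the item by its monopoly revenue instead of its median.

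\begin{theorem}\label{thm:mhr}
For MHR marginals, every menu $\M$ has $R(\M)\le3\max_i\Mye(F_i)$. Conversely, for every $c<3$ there are MHR marginals for which some item pricing guarantees at least $c$ times as much as every single price and every uniform pricing.
\end{theorem}

\begin{proof}
Define $\bar G(x)=1$ on $[0,1]$, $\bar G(x)=1/x$ on $[1,e]$, and $\bar G(x)=e^{-x/e}$ on $[e,\infty)$. Each of the three parts has integral $1$.

\emph{Upper bound.}
Scale the values so that $\max_i\Mye(F_i)=1$. Then $G_i(x)\le\min\{1,1/x\}$. For $x\ge e$, convexity of $-\ln G_i$ and $G_i(0)=1$ give $G_i(x)\le G_i(e)^{x/e}\le e^{-x/e}$. So $G_i\le\bar G$ for all $i$. Under the comonotonic distribution, the revenue of any menu is at most
\[
\E\max_iv_i=\int_0^\infty\max_iG_i(x)\,dx\le3 .
\]

\emph{Lower bound.}
Fix $\zeta\in(0,1/2)$. Choose $\Delta\in(0,1]$ and $n$ so that the points $x_0=0$ and $x_i=1+(i-1)\Delta$ satisfy $\sum_{i=1}^n(x_i-x_{i-1})\bar G(x_i)\ge3-\zeta$. Let $G_i(x)=\bar G(x_i)^{x/x_i}$ on $[0,x_i]$, and let $G_i$ fall linearly to zero on $[x_i,x_i+\zeta\Delta]$. The hazard rate is a constant of at most $1/e$ on the first interval, and is increasing and at least $1$ on the second. So the marginals are MHR.

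On $[0,x_i]$ we have $xG_i(x)\le1$. Indeed, if $x_i\le e$ then $xG_i(x)$ increases on this interval to the value $1$, and otherwise it equals $xe^{-x/e}$. On the second interval, $xG_i(x)\le1+\zeta$. Under the comonotonic distribution, a single or uniform price $p$ therefore earns at most $p\max_iG_i(p)\le1+\zeta$.

Now price item $i$ at $p_i=(1-2\zeta)x_i$, and let $p_0=0$. If $v_i\ge x_i$, then item $i$ gives utility at least $2\zeta x_i$, while every cheaper item gives at most $2\zeta(x_i-\Delta)+\zeta\Delta<2\zeta x_i$. So under every correlation the buyer pays at least $p_i$ with probability at least $\bar G(x_i)$. The guarantee is thus at least
\[
\sum_{i=1}^n(p_i-p_{i-1})\bar G(x_i)\ge(1-2\zeta)(3-\zeta).
\]
Letting $\zeta\to0$ completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:feasible}}\label{app}

Every $q\in P_{N-1}$ is obtained from $0$ by applying $q\mapsto(q+d_j)^+$ for the indices $j$ in some set $T$, in increasing order. Let $\alpha_t\in[0,1]$ be the fraction of window $t$ that lies in $T$. The steps within a window are identical, so $q$ is determined by $\alpha_1,\dots,\alpha_{n-1}$. This gives the bound on $|P_{N-1}|$.

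Unrolling the recursion, $q(i)$ is the largest sum of $d_j(i)$ over a final segment of $T$, possibly the empty one. Since $d_j(i)$ is constant on each window, the maximum is attained at a window boundary. Thus
\[
q(i)=\frac\mu n\max_{1\le u\le n}\bigl(X_u(i)-\theta A_u\bigr),\qquad X_u=\sum_{t=u}^{n-1}\alpha_t\xi_t,\qquad A_u=\sum_{t=u}^{n-1}\alpha_t .
\]
If $A_u<1$, then $X_u(i)-\theta A_u\le1$. If $2^r\le A_u<2^{r+1}$ for an integer $0\le r<\log n$, then
\[
X_u(i)-\theta A_u\le\frac{X_u(i)^2}{4\theta A_u}\le\frac{X_u(i)^2}{\theta\,2^{r+2}} .
\]

Let $u_r$ be the least $u$ with $A_u<2^{r+1}$. We use the Rademacher--Menshov inequality
\[
\frac1n\sum_i\max_{u\ge u_r}X_u(i)^2\le(1+\log n)^2\sum_{t\ge u_r}\alpha_t^2\le(1+\log n)^2\,2^{r+1}.
\]
To verify its first step, write each set $\{u,\dots,n-1\}$ as a disjoint union of at most $1+\log n$ dyadic intervals and apply Cauchy--Schwarz. Then sum over all dyadic intervals contained in $\{u_r,\dots,n-1\}$, using the orthogonality of the $\xi_t$ and the fact that each $t$ lies in at most $1+\log n$ of them.

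Summing over $r$,
\[
\sum_iq(i)\le\mu\Bigl(1+\frac{(1+\log n)^2\log n}{2\theta}\Bigr)\le\frac{\mu(1+\log n)^3}{\theta}=1.\qquad\qed
\]

\end{document}
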